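# Reward Loss in Bounded-Parameter POMDPs under Relative Imprecision

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni and Liu bounded the reward loss of UL-based value iteration (ULVI) for bounded-parameter POMDPs by a quantity quadratic in the effective horizon $H=1/(1-\gamma)$, and asked for a tighter and more informative bound. In this paper, we separate the imprecision of the probabilities into a relative part $\rho$, measured around a guess model, and an absolute remainder. Only the remainder has a quadratic cost for the strategy BGM+LUBP. For a fixed number of states and up to logarithmic factors in $H/\rho$, the relative part costs $\rho H\sqrt{\tau}$, where $\tau$ is the time that the belief of the guess model takes to forget the initial state. If the guess model is $\sigma$-observable, this cost is $O(\rho H\log^{|S|}(H/\rho)/\sigma)$, with no mixing or reachability assumption. These bounds hold for BGM+LUBP when $\rho$ is below $H^{-1/2}$ by a logarithmic factor, and for belief tracking in the guess model for all $\rho\le1/2$. For every planning method, we show that the factor $1/\sigma$ is necessary and that the exponent of the logarithm cannot be below $|S|-3$. We also show that the other three ULVI strategies satisfy no such bound.

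## Introduction

A plan for a partially observable Markov decision process (POMDP) is usually computed from estimated parameters. The bounded-parameter POMDP (BPOMDP) of (Ni and Liu 2008) records an interval for each parameter, and their ULVI algorithm exploits the intervals to prune vectors. With $H=1/(1-\gamma)$, their Theorem 4 states that

$$Loss\le k\left(\delta_RH+\gamma\eta\,\delta_{\bar R}H^2\right).\tag{1}$$

Here $\delta_R$ is the largest width of a reward interval, $\delta_{\bar R}$ is the range of the upper rewards, $\eta$ bounds the one-step imprecision in total variation, and $k\in\{2,3\}$ depends on which of four strategies is used. They note that (1) is weak for $\gamma$ near 1 and retains little information about the intervals, and they leave its improvement open.

The quadratic term is real when a harmful transition may have probability either $0$ or $\eta$. Often, however, the possible transitions are known and each probability is known to within a small fraction $\rho$ of itself. Bound (1) does not distinguish these situations, and in the second it can be vacuous already at $\rho=1/H$.

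In this paper, we prove a bound that distinguishes them. It concerns BGM+LUBP, the strategy that Ni and Liu prefer in their experiments. The table shows the case of precise rewards in $[0,1]$ and purely relative imprecision. The number of states $n$ is fixed, $\ell=\ln(2nH/\rho)$, and constants depending on $n$ are omitted.

| Guess model | Bound (1) | This paper | Lower bound for every method |
|---|---|---|---|
| arbitrary | $\rho H^2$ | $\rho H^{3/2}$ | $\rho H^{3/2}$ |
| memory $\tau$ | $\rho H^2$ | $\rho H\sqrt\tau\,\ell^{\,n-1/2}$ | $\rho H(\ln H/\ln\ln H)^{n-3}$, even for $\tau=1$ |
| $\sigma$-observable | $\rho H^2$ | $\rho H\ell^{\,n}/\sigma$ | $\rho H/\sigma$ |

The lower bounds are capped at order $H$ and hold in the ranges given in Theorem 3. For ULVI, the last two upper bounds require $71\rho\ell\sqrt H\le1$. For the policy that tracks the belief of the guess model, they hold for all $\rho\le1/2$.

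The first upper bound is a routine use of Pinsker's inequality. The other two are our main contribution. They rest on the fact that, under any policy, the optimal value at the current belief has small total variation when it is sampled every $\tau$ steps.

Moreover, the choice of strategy matters far more than (1) suggests. On a four-state example with $\rho=9/H$, BGM+LUBP loses at most a power of $\ln H$, while each of the other three strategies loses at least $H/4$.

## Related Work

Most loss bounds measure model error additively. Examples are (Itoh and Nakamura 2007; Ross et al. 2009) for POMDPs and (Mastin and Jaillet 2012) for MDPs. The exact worst-case evaluation error for MDPs is determined in (Lobel and Parr 2024), and it is quadratic in $H$ for small errors. Average-cost bounds for POMDPs are obtained in (Demirci, Kara, and Yüksel 2025) under contraction conditions on the belief process. Our bounds allow several absorbing states and irreversible decisions.

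Relative perturbations are well understood under complete observation. Their effect on stationary distributions (O'Cinneide 1993) and on normalized values of MDPs and stochastic games (Solan 2003) is of order $|S|\rho$, whatever the horizon. These are the closest precedents of our result. They do not extend to general POMDPs, whose long-run value has only a weak continuity property (Chatterjee, Saona, and Ziliotto 2022). Powers of a logarithm whose exponent grows with the number of states also occur in the coin problem for branching programs (Steinberger 2013).

Beliefs forget their initial condition under mixing (Boyen and Koller 1998) and under observability (Golowich, Moitra, and Rohatgi 2022). The exponential estimate in the latter work has time scale $\sigma^{-4}$. We need $\sigma^{-2}$ and include a short proof using exterior products, a tool applied to filter stability in (Atar and Zeitouni 1997). Our variation estimate uses the idea behind Tanaka's formula, which charges the movement of a martingale to the kinks of a convex function.

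## POMDP Overview

Consider a finite POMDP $\langle S,A,\Omega,T,O,R,\gamma\rangle$ with $n=|S|\ge2$. Action $a$ in state $s$ earns $R(s,a)$ and produces the next state and observation $(s',o)$ with probability $T(s,a,s')O(s',a,o)$. A $t$-step policy tree assigns an action to each observation history of length less than $t$. Its value vector is obtained from the vectors $\beta_o$ of its subtrees by

$$\alpha(s)=R(s,a)+\gamma\sum_{s',o}T(s,a,s')O(s',a,o)\beta_o(s'),\tag{2}$$

starting from the zero vector. We write $d(p,q)=\frac12\|p-q\|_1$ for total variation distance.

### Memory

Run a tree from $S_0\sim b$. Let $b_j$ be the belief after $j$ steps, and let $b_j^s$ be the belief computed from the same history with the point mass at $s$ as prior. The *memory at accuracy $\varepsilon$* is the least integer $\tau\ge1$ such that

$$E_b\,d\big(b_\tau^{S_0},b_\tau\big)\le\varepsilon\quad\text{for every belief }b\text{ and every }\tau\text{-step tree}.\tag{3}$$

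It is infinite if no such integer exists.

Let $O_a$ be the matrix $O(\cdot,a,\cdot)$. The POMDP is *$\sigma$-observable* if $d(bO_a,b'O_a)\ge\sigma\,d(b,b')$ for all $a,b,b'$. If each $O_a$ has linearly independent rows, one may take for $\sigma$ the smallest singular value of these matrices divided by $\sqrt n$.

**Lemma 1** *In a $\sigma$-observable POMDP, $E_b\,d(b_j^{S_0},b_j)\le\sqrt n\,e^{-\sigma^2j/12}$ for every $b$, every tree and every $j$.*

*Proof.* For real vectors $u,v$, let $u\wedge v$ be the matrix with entries $u(s)v(s')-v(s)u(s')$. Define

$$\mu(p,q)=\min\{\|u\|_1\|v\|_1:\ u\wedge v=p\wedge q\}.$$

The minimum is zero if $p\wedge q=0$. Otherwise it is attained, by compactness of the unit sphere in the plane spanned by $p,q$. Applying one linear map to all four vectors preserves the equation $u\wedge v=p\wedge q$. Hence a transition matrix cannot increase $\mu$.

Now consider an observation. Scale so that $\mu(p,q)=1$, take minimizers with $\|u\|_1=\|v\|_1=1$, and let $r=d(|u|,|v|)$, with absolute values taken entrywise. We have $(u-v)\wedge(u+v)=2\,u\wedge v$ and $\|u-v\|_1+\|u+v\|_1=2(1+r)$. Minimality gives

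$$2\le\|u-v\|_1\|u+v\|_1\le(1+r)^2,$$

so $r^2>1/6$. Let a subscript $o$ denote entrywise multiplication by $O(\cdot,a,o)$. The distributions $(\|u_o\|_1)_o$ and $(\|v_o\|_1)_o$ are at distance at least $\sigma r$. Any two distributions satisfy $\sum_o\sqrt{P(o)Q(o)}\le\sqrt{1-d(P,Q)^2}$, and therefore

$$\sum_o\sqrt{\mu(p_o,q_o)}\le\sum_o\sqrt{\|u_o\|_1\|v_o\|_1}\le e^{-\sigma^2/12}.$$

Let $p_h,q_h$ be the unnormalized beliefs after a history $h$ of length $j$, from the priors $\delta_s$ and $b$. Iterating gives $\sum_h\sqrt{\mu(p_h,q_h)}\le e^{-\sigma^2j/12}$.

Write $d_h$ for the distance between the normalized beliefs. Multiplying $p_h\wedge q_h$ by the all-ones vector shows that $\|p_h\|_1\|q_h\|_1d_h\le\mu(p_h,q_h)$. Since $b(s)p_h\le q_h$ and $d_h\le1$,

$$b(s)\|p_h\|_1d_h\le\sqrt{b(s)\,\mu(p_h,q_h)}.$$

Sum over $h$ and $s$, and use $\sum_s\sqrt{b(s)}\le\sqrt n$. $\square$

## Bounded-Parameter POMDP Model

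### Framework

A BPOMDP consists of all POMDPs, called its *members*, with $\underline T\le T\le\overline T$, $\underline O\le O\le\overline O$ and $\underline R\le R\le\overline R$. Put

$$\delta_R=\max_{s,a}\big(\overline R(s,a)-\underline R(s,a)\big),\qquad\Delta=\max\overline R-\min\underline R .$$

Fix a horizon $t$. If a method selects the tree $\pi_b$ at the initial belief $b$ and the true member is $M$, its reward loss is

$$Loss=\sup_b\big(V_M^*(b)-V_M^{\pi_b}(b)\big).$$

The loss is at most $\Delta H$. In the proofs we shift and scale all rewards into $[0,1]$, so that $\Delta=1$.

### Relative Imprecision

Fix a member $G$, the *guess model*, and a number $\rho\in(0,1/2]$. Consider a transition or observation row with bounds $\underline p,\overline p$, and let $g$ be the corresponding row of $G$. Its *remainder* is

$$\min\Big\{\max\Big(\sum(\overline p-(1+\rho)g)^+,\ \sum((1-\rho)g-\underline p)^+\Big),\ \ 1-\sum\underline p,\ \ \sum\overline p-1\Big\}.$$

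For each action, add the largest transition remainder and the largest observation remainder. Let $\zeta$ be the maximum of these sums, capped at 1.

The parameter $\eta$ in (1) is obtained by omitting the first entry of the minimum, so $\zeta\le\eta$. Both take $O(|S||A|(|S|+|\Omega|))$ time to compute. If all intervals lie within the factors $1\pm\rho$ of $G$, then $\zeta=0$.

Throughout the paper,

$$z=2nH/\rho,\qquad\ell=\ln z,\qquad u=\delta_RH+\gamma\zeta\Delta H^2,$$

and $\tau$ is the memory of $G$ at accuracy $z^{-18}$. Note that $z\ge4nH\ge8$.

An *environment* is like a POMDP, except that its parameters may depend on the action–observation history. It is *admissible* if, at every history, they are those of some member. It is a *$\rho$-environment* if it has the rewards of $G$ and its probabilities for $(s',o)$ are within the factors $e^{\pm3\rho}$ of those of $G$.

**Lemma 2** *For every admissible environment there is a $\rho$-environment in which the value of every tree, at every belief, differs by at most $u$.*

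*Proof.* Substituting the rewards of $G$ changes values by at most $\delta_RH$.

Given a row $p$, clip it to the box $[(1-\rho)g,(1+\rho)g]$. Then restore total mass 1 inside the box, by only adding or only removing mass. The result is within distance

$$\max\Big(\sum(p-(1+\rho)g)^+,\ \sum((1-\rho)g-p)^+\Big)$$

of $p$. Alternatively, $g$ itself is within both $1-\sum\underline p$ and $\sum\overline p-1$ of $p$. Take the better replacement for each row.

The new probabilities of $(s',o)$ are within the factors $(1\pm\rho)^2$, and hence $e^{\pm3\rho}$, of those of $G$. The old and new processes can be coupled so that they separate within $j$ steps with probability at most $j\zeta$. Finally, $\sum_j\gamma^jj\zeta\le\gamma\zeta H^2$. $\square$

**Lemma 3** *Run one tree from one belief in two $\rho$-environments that agree outside a fixed set of at most $m$ steps. Suppose that $\theta_m:=50\rho\sqrt{m\ell}\le1$. Then every function $f$ of the trajectory satisfies*

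$$|E'f-Ef|\le\theta_mE|f|+4z^{-8}\|f\|_\infty .$$

*Proof.* The logarithm of the likelihood ratio $Z$ is a sum of at most $m$ terms in $[-6\rho,6\rho]$. Under either law, the conditional mean of each term is, up to sign, a Kullback–Leibler divergence. By Hoeffding's lemma, this divergence is at most $(12\rho)^2/8=18\rho^2$. By the Azuma–Hoeffding inequality,

$$|\ln Z|\le18\rho^2m+24\rho\sqrt{m\ell}\le\theta_m/2$$

outside an event of probability at most $2z^{-8}$ under each law. Outside that event, $|Z-1|\le\theta_m$. $\square$

## The UL-based Value Iteration Algorithm

We recall the algorithm from (Ni and Liu 2008). It starts from $\hat\Gamma_0=\{0\}$. In iteration $j$, a candidate tree consists of an action and vectors $\beta_o\in\hat\Gamma_{j-1}$. Its lower and upper vectors are the entrywise minimum and maximum of (2) over all members. Each is attained by a single member (their Theorem 1).

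An L-set is generated by one of three routines:

- *LBP* prunes the lower vectors of all candidates.
- *BGM* performs the exact backup of $\hat\Gamma_{j-1}$ in $G$.
- *BLBP* prunes the lower vectors of the trees selected by BGM.

A U-set is generated by pruning the upper vectors of all candidates (*UBP*) or of the trees in the L-set (*LUBP*). Vectors are then deleted from the U-set one at a time, whenever its upper envelope remains at least that of the L-set. The result is $\hat\Gamma_j$. At an initial belief $b$, the algorithm executes the tree of a vector in $\hat\Gamma_t$ that maximizes $b\cdot\alpha$. The four strategies are LBP+UBP, LBP+LUBP, BGM+LUBP and BLBP+LUBP.

**Lemma 4** *The tree that BGM+LUBP selects at $b$ has value at least $V_G^*(b)$ in some admissible environment.*

*Proof.* The envelope of $\hat\Gamma_j$ dominates the exact $G$-backup of the envelope of $\hat\Gamma_{j-1}$. Backups are monotone, so the selected vector satisfies $b\cdot\alpha\ge V_G^*(b)$. At each node of its tree, use the member that attains the upper vector of that node. In this environment the value vector of the tree is $\alpha$. $\square$

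## The Bounds of Reward Loss

The *tracking policy* updates its belief using $G$ and takes an action that is optimal in $G$ for that belief and the remaining horizon. After a history that is impossible in $G$, it acts arbitrarily.

**Theorem 1** *Take any BPOMDP, guess model $G$, true member, horizon $t$ and $\rho\in(0,1/2]$. Let*

$$\Lambda=\min\Big\{2\sqrt H,\ \ 302\sqrt\tau\,(40\ell)^{\,n-1/2}\Big\},\qquad B=\delta_RH+\gamma\zeta\Delta H^2+\rho\Delta H\Lambda .$$

*(a) ULVI with BGM+LUBP has $Loss\le5B$ if $71\rho\ell\sqrt H\le1$. Without this condition, the same holds with $\Lambda$ replaced by $2\sqrt H$.*

*(b) The tracking policy has $Loss\le2B$.*

*(c) If $G$ is $\sigma$-observable, then $\Lambda\le720(40\ell)^n/\sigma$.*

Neither method uses $\rho$, so the bounds may be optimized over its permitted values. Only $G$, which the planner knows, needs to have short memory.

We prepare the proof with three lemmas. For these, put

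$$J=(40\ell)^{n-1},\qquad\theta=\theta_{2\tau}=50\rho\sqrt{2\tau\ell},\qquad\text{and assume }\ 24J\theta\le1.\tag{4}$$

Fix a tree $\pi$, an initial belief $b_0$ and a $\rho$-environment $Q$. We write $E$ for expectation in $Q$, $h_j$ for the observation history, and $b_j$ for the belief computed from $h_j$ *using $G$*. This belief is almost surely well defined.

Let $\bar t=\min(t,\lceil H\ell\rceil)$, so that $\bar t\le2H\ell\le z^2/8$. Block $k\ge0$ runs from time $j_k=k\tau<\bar t$ to time $j_{k+1}=\min((k+1)\tau,\bar t)$. Only the last block can be shorter than $\tau$.

### Comparing One Block with the Guess Model

The belief $b_j$ is not the posterior in $Q$. Nevertheless, each block behaves almost as if it were.

**Lemma 5** *For each block $k$ there is a law, with expectation $\tilde E_k$, under which the block evolves, given $h_{j_k}$, as $G$ started from $b_{j_k}$. Every function $f$ of $h_{j_{k+1}}$ and $S_{j_k},\dots,S_{j_{k+1}}$ satisfies*

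$$|Ef-\tilde E_kf|\le\theta E|f|+2z^{-6}\|f\|_\infty .$$

*Proof.* Let $Q_k$ use $G$ in blocks $k-1$ and $k$, and $Q$ elsewhere. For $k=0$, take the law $Q_0$ and apply Lemma 3.

Let $F_k$ be the event $b_{j_k}(S_{j_k})<z^{-9}$. Then $Q(F_0)\le nz^{-9}\le z^{-8}$.

For $k\ge1$, work in $Q_k$ and condition on a trajectory up to time $j_{k-1}$ that lies outside $F_{k-1}$ and ends in state $s$. Given also $h_{j_k}$, the law of $S_{j_k}$ is the $G$-belief started from $\delta_s$ at time $j_{k-1}$. Apply (3) to the prior $b_{j_{k-1}}$, which gives $s$ weight at least $z^{-9}$. The expected distance of this law from $b_{j_k}$ is then at most $z^{-18}/z^{-9}=z^{-9}$.

It follows that $Q_k(F_k\setminus F_{k-1})\le(n+1)z^{-9}\le z^{-8}$. Lemma 3 gives $Q(F_k\setminus F_{k-1})\le6z^{-8}$. Summing these estimates yields

$$Q_k(F_{k-1})=Q(F_{k-1})\le6\bar tz^{-8}\le\tfrac34z^{-6}.$$

Define the required law from $Q_k$ by redrawing $S_{j_k}$ from $b_{j_k}$ before running block $k$. This changes the joint law of the arguments of $f$ by at most $\frac34z^{-6}+z^{-9}$ in total variation. Combine this with Lemma 3 for $Q$ and $Q_k$, and use $\frac32z^{-6}+2z^{-9}+4z^{-8}\le2z^{-6}$. $\square$

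### The Variation of the Optimal Value

Let $V_j$ be $\gamma^j$ times the optimal $(t-j)$-step value function of $G$. Since rewards lie in $[0,1]$,

$$0\le V_{j+1}\le V_j\le H,\qquad|V_j(b)-V_j(b')|\le H\,d(b,b').$$

Put $X_j=V_j(b_j)$. When the process follows $G$, this is a supermartingale under every policy.

**Lemma 6** *We have $\sum_kE|X_{j_{k+1}}-X_{j_k}|\le25JH$.*

*Proof.* We partition the beliefs into cells, attach one value level to each cell, and charge the movement of $X$ to these levels.

*Cells.* Divide $[0,1]$ into the class $[0,z^{-6}]$ and the parts of the intervals $(2^{-i-1},2^{-i}]$ that lie above $z^{-6}$. There are at most $10\ell$ classes. Two beliefs are in the same cell if their coordinates fall in the same classes. Some coordinate is at least $1/n$, and it has at most $n$ possible classes. So there are at most $n^2(10\ell)^{n-1}\le J$ cells.

If $b,b'$ share a cell, then $b\le2b'+z^{-6}$ entrywise. Hence, in $G$ and for any fixed tree,

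$$E_bf\le2E_{b'}f+nz^{-6}\|f\|_\infty\qquad(f\ge0),\tag{5}$$

and likewise with $b,b'$ exchanged. The level of cell $c$ is $v_c(j)=\inf_{b\in c}V_j(b)$. It is nonincreasing in $j$.

*One block in $G$.* Consider a full block from $j$ to $j+\tau$. Fix $h_j$, and let $b=b_j$ lie in cell $c$. Write $X=X_j$ and $X'=X_{j+\tau}$. Take $b'\in c$ and run the same subtree from $b'$, with beliefs $b'_i$. We continue to compute $b_{j+\tau}$ and $X'$ from $b$, choosing an arbitrary belief after histories that are impossible from $b$.

Compare both final beliefs with the belief started from the actual state $S_j$. By (3) and (5),

$$E_{b'}\,d(b'_{j+\tau},b_{j+\tau})\le3z^{-18}+nz^{-6}.$$

For $v=V_j(b')$, the supermartingale property gives $E_{b'}V_{j+\tau}(b'_{j+\tau})\le v$. Therefore

$$E_{b'}(X'-v)^+\le E_{b'}(v-X')^++H(3z^{-18}+nz^{-6}).$$

Applying (5) to each side gives

$$E_b(X'-v)^+\le4E_b(v-X')^++H(6z^{-18}+5nz^{-6}).$$

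The last term is at most $2z^{-5}$. Let $V_j(b')$ tend to its infimum over $c$. With $v=v_c(j)$, we obtain

$$E_b|X'-v|\le5E_b(v-X')^++2z^{-5}.\tag{6}$$

Now define the potential

$$\Phi_j(x)=\sum_{c'}(v_{c'}(j)-x)^+,\qquad f=\Phi_j(X')-\Phi_j(X).$$

Since $E_bX'\le X$, Jensen's inequality shows that every cell contributes a nonnegative amount to $E_bf$. Since $X\ge v$, cell $c$ contributes exactly $E_b(v-X')^+$. Also $0\le X-v\le E_b(X-X')+E_b|X'-v|$. Together with (6), these facts give

$$E_b|X'-X|\le2E_b|X'-v|+E_b(X-X')\le10E_bf+E_b(X-X')+4z^{-5}.$$

*Summing in $Q$.* The function $g=|X'-X|-10f-(X-X')$ thus satisfies $\tilde E_kg\le4z^{-5}$. It also satisfies $|g|\le12J|X'-X|\le12JH$. By Lemma 5 and (4),

$$\tfrac12E|X'-X|\le10Ef+E(X-X')+4z^{-5}+24JHz^{-6}.$$

Sum over the full blocks, the last of which ends at some time $j^*$. The terms $X-X'$ sum to at most $H$, and the error terms sum to at most $JH$. For the terms $f$, use

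$$\Phi_j(x)\le\Phi_{j+\tau}(x)+\sum_c\big(v_c(j)-v_c(j+\tau)\big),\qquad\Phi_{j^*}(X_{j^*})\le\sum_cv_c(j^*).$$

They telescope to at most $\sum_cv_c(0)\le JH$. The full blocks therefore contribute at most $24JH$ to the variation. A final short block contributes at most $H$. $\square$

### From Variation to Loss

Let $a_j$ be the action of $\pi$ at time $j$. Its *shortfall* is the amount by which it misses the Bellman optimum of $G$:

$$D_j=V_j(b_j)-\gamma^j\,b_j\cdot R^G(\cdot,a_j)-E^G\big[V_{j+1}(b_{j+1})\mid b_j,a_j\big]\in[0,H].$$

The total $D=\sum_{j<\bar t}D_j$ is a function of the observation history, and this function does not depend on $Q$. Put $\mathcal E=27\theta JH$.

**Lemma 7** *We have $\big|V_G^*(b_0)-V_Q^\pi(b_0)-ED\big|\le\theta\,ED+\mathcal E$.*

*Proof.* Let

$$Y_k=\sum_{j_k\le j<j_{k+1}}\big(\gamma^jR^G(S_j,a_j)+D_j\big)+X_{j_{k+1}}-X_{j_k}.$$

By the definition of $D_j$, $\tilde E_kY_k=0$. Lemma 6 gives $\sum_kE|Y_k|\le ED+26JH$. Also $\sum_k\|Y_k\|_\infty\le H+2\bar tH\le z^3$. By Lemma 5,

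$$\Big|\sum_kEY_k\Big|\le\theta\,ED+26\theta JH+2z^{-3}.$$

If $\bar t=t$, then $\sum_kEY_k=V_Q^\pi(b_0)+ED-V_G^*(b_0)$. Otherwise, $X_{\bar t}$ and the discounted reward after time $\bar t$ both lie in $[0,\gamma^{\bar t}H]$, so this identity holds up to $\gamma^{\bar t}H\le H/z$. Finally, $2z^{-3}+H/z\le\rho\le\theta JH$. $\square$

*Proof of Theorem 1.* Fix the initial belief and omit it from the notation. We treat the two entries of $\Lambda$ separately.

*The entry $2\sqrt H$.* By Hoeffding's lemma, one step of a $\rho$-environment has Kullback–Leibler divergence at most $(6\rho)^2/8$ from $G$. By the chain rule and Pinsker's inequality, the laws of the first $j$ steps are within distance $\frac32\rho\sqrt j$. Also $\sum_j\gamma^j\sqrt j\le H^{3/2}$.

With Lemma 2, the value of any tree in any admissible environment is within $w=u+\frac32\rho H^{3/2}$ of its value in $G$. The tracking policy is optimal in $G$, so it loses at most $2w$. By Lemma 4, the ULVI tree is $w$-optimal in $G$, so it loses at most $3w$.

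*The second entry.* Assume $\tau<\infty$. We have $\mathcal E\le302\rho H\sqrt\tau(40\ell)^{n-1/2}$. If the inequality in (4) fails, then $\mathcal E>H$ and there is nothing to prove. So assume it holds.

Let $M'$ be the $\rho$-environment that Lemma 2 assigns to the true member $M$. Since $D\ge0$ and $\theta\le1$, Lemma 7 bounds the value of every tree in $M'$ by $V_G^*+\mathcal E$. Hence

$$V_M^*\le V_G^*+\mathcal E+u.\tag{7}$$

For the tracking policy, $D=0$ almost surely in $M'$. Its value in $M$ is therefore at least $V_G^*-\mathcal E-u$. This proves (b).

Now let $\pi$ be the ULVI tree. Lemmas 4 and 2 give a $\rho$-environment $Q$ with $V_Q^\pi\ge V_G^*-u$. Since $\theta\le1/24$, Lemma 7 yields

$$E_QD\le\tfrac{24}{23}(\mathcal E+u).$$

The variable $D$ depends only on the first $\bar t$ steps, and $\theta_{\bar t}\le71\rho\ell\sqrt H\le1$. So Lemma 3 gives

$$E_{M'}D\le2E_QD+4z^{-8}\bar tH\le2E_QD+\rho.$$

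Applying Lemma 7 in $M'$ and then Lemma 2, we get

$$V_G^*-V_M^\pi\le\tfrac{25}{24}\Big(\tfrac{48}{23}(\mathcal E+u)+\rho\Big)+\mathcal E+u.$$

Add (7) and use $\rho\le\mathcal E/27$. The loss is at most $5(\mathcal E+u)$, which proves (a).

For (c), Lemma 1 gives $\tau\le\lceil12\sigma^{-2}(18\ell+\frac12\ln n)\rceil\le225\ell/\sigma^2$. Substitute this into $\Lambda$. $\square$

## Tightness of the Bounds

In all examples below, rewards are precise and lie in $[0,1]$, and $\zeta=0$.

### The Other Three Strategies

**Theorem 2** *For every $H\ge18$ there is a four-state BPOMDP with $\rho=9/H$ and $\tau=1$ on which each of LBP+UBP, LBP+LUBP and BLBP+LUBP has $Loss\ge H/4$ for all large $t$.*

By Theorem 1, BGM+LUBP loses $O(\ln^{7/2}H)$ on these instances as $H\to\infty$.

*Proof.* The states are $x_1,x_2,W,F$. The last two are absorbing, and the reward is 1 in $W$ and 0 elsewhere. The observation identifies the state, except that $x_1$ and $x_2$ look alike.

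Action $bet_i$ moves $x_i$ to $W$ and the other $x$-state to $F$. Action *wait* moves either $x$-state to $W$ with probability $q=4/H$, and to each of $x_1,x_2$ with a probability between $(1-q)(1-\rho)/2$ and $(1-q)(1+\rho)/2$. Let $G$ be the midpoint model. Its belief is determined by the last observation, so $\tau=1$.

Put $H_j=\sum_{i<j}\gamma^i$. We claim that $\hat\Gamma_j$ consists of the betting vectors

$$(\gamma H_{j-1},0,H_j,0)\quad\text{and}\quad(0,\gamma H_{j-1},H_j,0).$$

For $j=1$ they coincide, and the claim is clear. For $j\ge2$, by induction, the lower vector of any waiting tree is $(w,w,H_j,0)$ with

$$w\le\gamma H_{j-1}\big(q+(1-\rho)/2\big)<\gamma H_{j-1}/2.$$

It is dominated by the average of the betting vectors. Moreover, in every member, waiting is strictly worse than $bet_i$ at $x_i$. Hence the L-set consists of the two betting vectors under both LBP and BLBP. Both belong to the U-set, neither can be deleted from it, and every other vector is deleted. This proves the claim.

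From the belief $(\frac12,\frac12,0,0)$, the algorithm therefore earns at most $H/2$. The value of always waiting tends to $4\gamma H/(1+4\gamma)>3H/4$ as $t\to\infty$. $\square$

### Arbitrary Planning Methods

A *method* may be randomized, may adapt to the history, and knows the BPOMDP but not the true member. Below, $c>0$ denotes a universal constant.

**Theorem 3** *Let $\rho\in(0,1/2]$. In each case below there is a BPOMDP such that, for all large $t$, every method has the stated loss for some true member.*

*(a) For $\sigma\le1/4$ and $H\ge\sigma^{-2}$, there are three states, $G$ is $\sigma$-observable, and*
$$Loss\ge cH\min\{1,\rho/\sigma\}.$$

*(b) For $n\ge4$ and $H\ge H_0(n)$, there are $n$ states, $G$ has memory 1 and is $\sigma_n$-observable, and*
$$Loss\ge cH\min\big\{1,\ c_n\rho\,(\ln H/\ln\ln H)^{n-3}\big\}.$$
*Here $\sigma_n,c_n>0$ depend only on $n$.*

In (a) we have $\tau\le225\ell/\sigma^2$, so $\sqrt\tau$ in Theorem 1 cannot be replaced by a smaller power. Taking $\sigma=H^{-1/2}$ shows that the entry $2\sqrt H$ has the right order.

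*Proof.* It suffices to find POMDPs $G,G'$ with the same rewards, with the probabilities of $G'$ within the factors $1\pm\rho$ of those of $G$, such that their infinite-horizon values satisfy $V^*_{G'}(b)-V_G^*(b)\ge$ the stated order at some $b$.

To see this, make $K_0$ copies of each action and take the intervals with factors $1\pm\rho$ around $G$, truncated at 1. Let the member $M_i$ follow $G'$ for actions of copy $i$ and $G$ otherwise. Then $V^*_{M_i}\ge V^*_{G'}$. Coupling until the first use of copy $i$ gives, for every policy $\pi$,

$$V^\pi_{M_i}\le V_G^*+H\sum_j\gamma^j\,P_G^\pi(a_j\text{ belongs to copy }i).$$

For some $i$ the last term is at most $H^2/K_0$. Take $K_0$ and $t$ large.

**(a)** The states are $x_0,x_1,x_2$. From $x_0$ the process moves uniformly to $x_1$ or $x_2$. From either of these it returns to $x_0$ with probability $q=\sigma^2$ and otherwise stays. State $x_0$ is observed exactly. In $x_i$ with $i\in\{1,2\}$, the observation is $i$ with probability $(1+\sigma)/2$ and $3-i$ otherwise. This model $G$ is $\sigma$-observable.

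The two actions guess $x_1$ or $x_2$ and earn 1 when correct. They do not affect the process. In $G'$, increase $\sigma$ by $\epsilon=\min(\rho/2,\sigma)$ in the observation probabilities, keeping $q$ fixed.

Start in $x_0$. At $k\ge1$ steps after the latest visit to $x_0$, the optimal guess is the majority of the last $k$ observations. For $k\in\{2m+1,2m+2\}$, its success probability $p_k(y)$ at signal strength $y$ satisfies

$$p_k'(y)=\frac{2m+1}{2}\binom{2m}{m}4^{-m}(1-y^2)^m .$$

This is always nonnegative. It is at least a constant times $1/\sigma$ when $1/(2q)\le k\le1/q$ and $y\le2\sigma$.

The probability of $x_0$ is at least $q(1-q)$ at every time from 2 onward. So at each time $j\ge1/q+2$, each $k$ in this range has probability at least $q(1-q)^k\ge q/4$, and the range has probability at least $1/16$. Since $H\ge1/q$, these times carry a constant fraction of the discounted weight $H$. The value gap is therefore at least a constant times $H\epsilon/\sigma$.

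**(b)** We simulate a random walk on many levels with few states. The agent names the level through its action, and rare hidden states make a false report costly.

*Levels.* Put $r=n-2$ and

$$m=\lfloor c_n'\ln H/\ln\ln H\rfloor,\qquad N=m^{r-1},\qquad K=33rN^2 .$$

For small enough $c_n'>0$ and large $H$, we have $N\ge2$, $K^{rm}\le H/2$ and $N^2\le H/1000$.

Give the levels $i=1,\dots,N$ distinct codes $e(i)\in\{0,\dots,rm\}^r$. The first $r-1$ entries range over $\{1,\dots,m\}$, and the last makes the sum $rm$. For $i\ne j$, some $k$ then has $e_k(j)>e_k(i)$.

The states are $x,y_1,\dots,y_r$ and an absorbing, exactly observed state $F$ with reward 0. Associate with level $i$ the belief

$$\beta_i(y_k)=\frac{K^{-e_k(i)}}{2r},\qquad\beta_i(x)=1-\sum_k\beta_i(y_k)\ge\tfrac12 .$$

*The model $G$.* The actions are $j=1,\dots,N$. In state $y_k$, action $j$ *fails* with probability $2K^{e_k(j)}/H$, and in $x$ it never fails. Failure leads to $F$. The reward is $j/N$ times the probability of not failing.

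If the action does not fail, a level $i$ is drawn uniformly from $j^+=\min(j+1,N)$ and $j^-=\max(j-1,1)$. The next state is drawn from $\beta_i$, and $i$ is observed. The law of $i$ given the next state depends only on that state and $j$, so this defines valid functions $T$ and $O$.

Outside $F$, the observation also carries a conditionally independent label in $\{0,\dots,r\}$. It is uniform in $x$. In $y_k$, half of the uniform mass of label 0 is moved to label $k$.

These label distributions, together with the observation of $F$, are linearly independent and depend only on $n$. So $G$ is $\sigma_n$-observable. The belief is determined by the last observation, so the memory is 1. After level $i$ is observed, the belief is within a factor 3 of $\beta_i$.

*Honest play is optimal in $G$.* Call the policy that plays the last observed level *honest*. At $\beta_i$, action $i$ fails with probability exactly $1/H=1-\gamma$. Every other action fails with probability at least $K/(rH)$.

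Let $w_j$ be the value of playing $j$ without failure and continuing honestly. Then

$$w_j=j/N+\gamma^2(w_{j^+}+w_{j^-})/2 .$$

Thus $w$ is the $\gamma^2$-discounted reward of a symmetric walk. Two such walks driven by the same coins meet by the time the lower one reaches $N$, which takes at most $N^2$ steps in expectation. Hence $|w_i-w_j|\le N^2$. The uniform distribution is stationary, so the average of $w$ is at least $H/4$, and every $w_j$ is at least $H/8$.

At any belief within a factor 3 of $\beta_i$, honest play earns at least $(1-3/H)w_i$. Playing $j\ne i$ once and then continuing honestly earns at most $(1-11N^2/H)w_j$. The first quantity minus the second is at least

$$(11N^2-3)\,w_j/H-N^2\ge0 .$$

These beliefs and the point mass at $F$ form a set closed under all actions and observations. Honest play satisfies the Bellman equation on this set, so $V_G^*(\beta_j)=\gamma w_j$.

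*The model $G'$.* Let $a=\min(\rho,1/N)$ and $\epsilon=\tanh(a/2)$. After a non-failing action $j$, move probability $\gamma\epsilon/2$ from the outcome $(x,j^-)$ to $(x,j^+)$. This changes only the observation rows of $x$, by a relative amount at most $2\epsilon\le\rho$. Honest play from $\beta_j$ now earns $\gamma w_j'$, where

$$w'_j=j/N+\gamma^2\Big(\tfrac{1+\epsilon}2\,w'_{j^+}+\tfrac{1-\epsilon}2\,w'_{j^-}\Big).$$

This walk has the stationary law $\nu_a(i)\propto\exp(ai)$. For $0\le y\le a$, we have $\nu_y(i)\ge\exp(-yN)/N$. So $d(\nu_a,\nu_0)\le aN$, and the variance of $i$ under $\nu_y$ is at least $\exp(-1)(N^2-1)/12\ge N^2/44$.

The derivative in $y$ of the mean of $i$ equals this variance. The mean of $i/N$ therefore rises by at least $aN/44$ from $\nu_0$ to $\nu_a$. Since $1/(1-\gamma^2)\ge H/2$,

$$\nu_a\cdot(w'-w)=(\nu_a\cdot w'-\nu_0\cdot w)-(\nu_a-\nu_0)\cdot w\ge\frac{aNH}{88}-aN^3\ge\frac{aNH}{100}.$$

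Some $\beta_j$ thus has a value gap of at least $\gamma H\min(1,\rho N)/100$. Since $N=m^{n-3}$, this proves (b). $\square$

## Conclusions and Future Work

In this paper, we have given a sharper loss bound for ULVI with BGM+LUBP, in response to the question of (Ni and Liu 2008). For a fixed number of states, relative imprecision in the range of Theorem 1 costs $\rho H\sqrt\tau$ up to logarithmic factors. For observable guess models this is nearly linear in the horizon. The square root is optimal, the exponent of the logarithm is optimal to within 3, and the other three strategies do not share the improvement.

The bound has limits. Absolute imprecision still carries a quadratic cost. The constants are large and grow exponentially with $|S|$, so at moderate horizons either (1) or the $\rho H^{3/2}$ form may be the best available estimate. We do not know whether the condition $71\rho\ell\sqrt H\le1$ can be removed for BGM+LUBP, as it can for the tracking policy. Our lower bounds use many actions, and the right power of the logarithm for a fixed action set also remains open.
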